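# Incentivized Lipschitz Bandits When Incentives Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentivized exploration over a continuum of arms when a payment $\kappa$ can move the reported reward by up to $\ell\kappa$ in either direction. For upward drift, regret and compensation $\tilde O(T^{(d+1)/(d+2)})$ are known for every $\ell$. We show that under signed drift this guarantee survives exactly when $\ell\le 1/2$. For $1/2<\ell<1$ the minimax regret is $\tilde\Theta(T^{1-1/(d+p)})$ with $p=1/(1-\ell)$, and for $\ell>1$ it is linear. These lower bounds hold for noiseless rewards, and noise removes them. If near-optimal arms have variance bounded below, an algorithm that keeps launching fresh arms recovers the rate $\tilde O(T^{(d+1)/(d+2)})$ for all $\ell\le1$. It does so beyond $\ell=1$ as well, up to a sharp threshold. With two arms no such recovery is possible, so a continuum of arms can be strictly easier than two.

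## I. Introduction

In a multi-armed bandit problem, a learner must balance trying uncertain arms against using the ones that look best. On an online platform the learner (the *principal*) does not pull the arms. Customers (the *agents*) do, and they choose the product with the best average rating. To have another product tried, the principal pays the difference in ratings [2].

Payments also change what agents report. Liu et al. [3] modeled this as a *reward drift* that is Lipschitz and non-decreasing in the payment. Chakraborty, Rege, Monteleoni and Chen [1] carried the model to metric spaces of covering dimension $d$. Their regret and compensation bounds are $\tilde O(T^{(d+1)/(d+2)})$, and the Lipschitz constant $\ell$ of the drift affects only constant factors.

Discounts do not always raise ratings, however. Byers, Mitzenmacher and Zervas [5] report that merchants' Yelp ratings fall, on average, when they sell Groupons. Downward drift creates a feedback loop: a low rating calls for a large payment, and the payment produces another low rating. After $n$ paid pulls, the rating of an arm as good as the leader can still trail by about $n^{\ell-1}$. Once $\ell>1/2$, this exceeds the statistical error $n^{-1/2}$.

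A continuum offers a possible way out, since every arm has near-copies with no rating history. This leads to our question: *When incentives can backfire, what can the principal still achieve, and are infinitely many arms a burden or a resource?*

**Contributions.**

**(1)** We determine the minimax regret under signed drift for every $\ell$, up to logarithmic factors (Theorems 1 and 3).

**(2)** We show that reward noise restores the drift-free rate for both regret and compensation (Theorem 2). The algorithm pays only to launch fresh arms, and it estimates means only from unpaid pulls. The range of $\ell$ in which it works is sharp (Theorem 3(b)).

**(3)** We show that the same noise does not rescue a principal with two arms (Theorem 4).

**(4)** We extend both upper bounds to contextual bandits (Corollary 1).

*Table I. Exponent of $T$ in the minimax regret. "Noisy" means Assumption 2 with $\eta=1/10$ and $q=1/4$.*

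| Arms and rewards | $\ell\le\frac12$ | $\frac12<\ell<1$ | $1\le\ell\le\frac54$ |
|---|---|---|---|
| $[0,1]^d$, arbitrary | $\frac{d+1}{d+2}$ | $1-\frac{1}{d+1/(1-\ell)}$ | $1$ |
| $[0,1]^d$, noisy | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ |
| Two arms, noisy | at most $\frac12$ | between $2\ell-1$ and $\ell$ | $1$ |

**Related Work.** Wang and Huang [2] introduced the compensation model used here. Reward drift was studied for finitely many arms in [3], for non-stationary rewards in [4], and for metric spaces in [1]. All three assume that the drift is non-decreasing. Our lower bounds use the standard bump functions for Lipschitz bandits [6], [7].

Signed errors appear in the literature on adversarial corruption [8], [9], from which we take the idea of widening the confidence radius. For a known corruption budget $C$, Kang, Hsieh and Lee [9] obtain worst-case regret $\tilde O(T^{(d+1)/(d+2)}+C^{1/(d+1)}T^{d/(d+1)})$. In our setting the budget is proportional to the payments, which earlier corruption inflates, so the task is to control the budget itself. Liu, Yin and Wang [10] allow errors proportional to an arm's true gap. Ours are proportional to its empirical gap, which is what closes the loop.

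The resulting recursion has the same form as that of the elephant random walk [11]. We use the normalization from its martingale analysis [12], and our threshold $1/2$ corresponds to its transition to superdiffusion.

Discarding unlucky arms is a classical tactic in infinite-armed bandits [13]. Bayati et al. [14] and Jedor, Louëdec and Perchet [15] showed that many near-optimal arms let greedy play explore for free. Algorithm 2 builds on that observation.

## II. Preliminaries

**Stochastic Bandits.** In each round $t=1,\dots,T$ an arm $a_t\in A$ is pulled. It yields an independent reward $\rho_t\in[0,1]$, distributed as a variable $\rho(a_t)$ with mean $\mu(a_t)$. With $\mu^*=\max_a\mu(a)$, the regret is
$$\mathcal R_T=\sum_{t=1}^T(\mu^*-\rho_t).$$
It has the same expectation as the pseudo-regret $\sum_t(\mu^*-\mu(a_t))$.

**Incentivized Exploration.** The *score* $\hat\mu_t(a)$ is the average of the $N_t(a)$ reports on arm $a$ before round $t$. The agent's greedy choice $g_t$ has the top score $M_t=\max_{a\in A}\hat\mu_t(a)$. The principal selects $a_t$, pays $\kappa_t$, and observes only the report $r_t$, where
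$$\kappa_t=M_t-\hat\mu_t(a_t),\qquad r_t=\rho_t+\gamma_t(\kappa_t).$$
The total compensation is $\mathcal C_T=\sum_t\kappa_t$.

An arm with no reports has score $0$. This value is left unspecified in [1], but first pulls must carry a price. Otherwise a principal with infinitely many arms could avoid drift by never repeating an arm.

**Assumption 1 (signed drift).** Each $\gamma_t$ is $\ell$-Lipschitz and satisfies $\gamma_t(0)=0$. It may depend on the history and on $a_t$.

This is the drift assumption of [1] without monotonicity, and with the permitted dependence made explicit. Our upper bounds use only $|r_t-\rho_t|\le\ell\kappa_t$.

## III. Problem Formulations

**Signed Drift with Stochastic Rewards.** We take $A=[0,1]^d$ with the supremum norm, and assume that $\mu$ is $L$-Lipschitz. For an integer $k$, we partition $A$ into $K=k^d$ cubic *cells* of diameter $\psi=1/k$. The upper bounds apply equally to any metric space that can be partitioned, for every $\psi$, into $O(\psi^{-d})$ infinite cells of diameter at most $\psi$.

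Our second algorithm needs good arms to produce pleasant surprises occasionally. Write $\bar\ell=\max\{1,\ell\}$.

**Assumption 2 (headroom).** There are $\eta,q\in(0,1]$ such that every arm with $\mu(a)\ge\mu^*-\eta$ satisfies
$$\mathbb P\big[\rho(a)\ge\bar\ell\mu(a)+\eta\big]\ge q.$$

For $\ell\le1$ this is just a lower bound on the variance. Indeed, variance at least $\sigma^2$ gives $\mathbb E(\rho-\mu)_+=\frac12\mathbb E|\rho-\mu|\ge\sigma^2/2$, so $\eta=q=\sigma^2/4$ works. Bernoulli rewards satisfy the assumption whenever $0<\mu^*<1/\bar\ell$.

Throughout, $d,L,\ell,\eta,q$ are fixed and known, and hidden constants may depend on them.

**Signed Drift with Contextual Information.** Here $A=[0,1]^{d_a}$, and a context $x_t\in[0,1]^{d_x}$ from an arbitrary fixed sequence is revealed before each round. The mean reward $\nu(a,x)$ is $L$-Lipschitz in each argument, and regret is measured against $\max_a\nu(a,x_t)$. As in [1], contexts are snapped to cells of diameter $\psi$, and scores are kept separately for each context cell. We put $d=d_a+d_x$.

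## IV. Incentivized Exploration under Signed Drift on Infinite Arms

**Arbitrary Rewards.** Under a UCB rule the payment is at most the confidence radius. The radius must therefore cover the drift caused by all earlier radii. For $\ell<1$, define
$$b(0)=\frac1{1-\ell},\qquad b(n)=\sqrt{\frac{2\log T}{n}}+\frac{\ell}{n}\sum_{i=0}^{n-1}b(i)\quad(n\ge1).\tag{1}$$

> **Algorithm 1: UCB with a Self-Consistent Radius**
>
> 1. Let $A_0$ contain one arm from each cell. Pull each of them once.
> 2. In every later round, select $a_t\in\arg\max_{a\in A_0}\{\hat\mu_t(a)+b(N_t(a))\}$.

**Theorem 1.** *Let Assumption 1 hold with $\ell<1$, and put $p=\max\{2,1/(1-\ell)\}$. Algorithm 1 with $k=\lceil T^{1/(d+p)}\rceil$ satisfies*
$$\mathbb E[\mathcal R_T]+\mathbb E[\mathcal C_T]=O\big(T^{1-\frac1{d+p}}\log^{3/2}T\big).$$

**Rewards with Headroom.** The second algorithm never tries to repair a bad score. A *launch* in cell $Q$ at level $u$ takes a never-played arm of $Q$ and pulls it $W$ times in a row. The launch *succeeds* if the arm's score is then at least $u+1/W$. The launches in each cell are grouped, in order, into *batches* of $m$. We set
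$$\delta=\frac{\eta}{4\bar\ell},\qquad W=\lceil e^{2/\eta}\rceil+\lceil2/\eta\rceil,\qquad m=\lceil2q^{-W}\log T\rceil.$$

> **Algorithm 2: Launch and Wait**
>
> Give every cell an index $U(Q)=1$ and a counter $F(Q)=0$. Repeat until the horizon:
>
> 1. Let $u=\max_QU(Q)$ be the current *level*.
> 2. If $M_t>u$, select $g_t$. Call this a *free pull*. Let $Q$ be the cell of $g_t$, and let $n$ and $\bar r$ be the number and average report of all free pulls in $Q$ so far. Set
> $$U(Q)\leftarrow\min\Big\{U(Q),\ \bar r+\sqrt{2\log T/n}+L\psi\Big\}.$$
> 3. Otherwise, make a launch at level $u$ in a cell $Q$ with $U(Q)=u$. If this completes a batch with no success, increase $F(Q)$ by one and set $U(Q)\leftarrow\min\{U(Q),\,1-\delta F(Q)\}$.

The principal intervenes only when no public score exceeds the best upper confidence bound. Free pulls carry no payment, and hence no drift.

The analysis rests on a conservation argument. A successful launch lifts an arm above the level, and free pulls must use up this surplus before the next launch. The index leaves room for only $\sqrt{2n\log T}+nL\psi$ units of surplus to be used up in $n$ free pulls. This bounds the number of launches.

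**Theorem 2.** *Let Assumptions 1 and 2 hold, for any $\ell\ge0$. Algorithm 2 with $k=\lceil T^{1/(d+2)}\rceil$ satisfies*
$$\mathbb E[\mathcal R_T]=O\big(T^{\frac{d+1}{d+2}}\log^{3/2}T\big),\qquad \mathcal C_T=O\big(T^{\frac{d+1}{d+2}}\log^{3/2}T\big).$$
*The compensation bound holds on every sample path.*

The hidden constant is doubly exponential in $1/\eta$. We have not tried to optimize it.

**Contextual Information.** We run one copy of either algorithm in each context cell, with $k$ computed from $d=d_a+d_x$.

**Corollary 1.** *Theorem 1 holds in the contextual problem. So does Theorem 2, provided the inequality in Assumption 2 holds for every arm and context.*

## V. Lower Bounds and the Role of the Continuum

Without drift, every algorithm has worst-case expected regret at least $0.15L^{d/(d+2)}T^{(d+1)/(d+2)}$ for large $T$ [7, Theorem 1]. The hard instances are Bernoulli with means near $1/2$, so they satisfy Assumption 2 when $\ell<2$. Thus the exponent of Theorem 2 is optimal, as is that of Theorem 1 for $\ell\le1/2$. The next result covers larger $\ell$.

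**Theorem 3.** *For every possibly randomized principal on $[0,1]^d$ and all large $T$, the following hold.*

*(a) If $1/2<\ell<1$, some instance with deterministic rewards has $\mathbb E[\mathcal R_T]=\Omega(T^{1-1/(d+p)})$, where $p=1/(1-\ell)$. If $\ell=1$, some such instance has $\mathbb E[\mathcal R_T]=\Omega(T/\log T)$.*

*(b) If $0\le s\le1/4$ and $\ell>1+2s$, some instance with equiprobable rewards $\mu(a)\pm s$ has $\mathbb E[\mathcal R_T]=\Omega(T)$. Its means can be taken in any fixed neighborhood of $1/2$.*

*(c) If $1/2<\ell\le1$, then even when the drift is known to be $\gamma_t(\kappa)=-\ell\kappa$, some instance has*
$$\mathbb E[\mathcal R_T]+\mathbb E[\mathcal C_T]=\tilde\Omega\big(T^{1-\frac1{d+1+2\ell}}\big).$$

Part (a) matches Theorem 1. Part (b) shows that the threshold in Theorem 2 is sharp. For rewards $\mu(a)\pm s$ with $s>0$, Assumption 2 holds when $\ell<1+s/\mu^*$, and this bound tends to $1+2s$ as $\mu^*\to1/2$.

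Parts (a) and (b) use a drift that depends on the arm. Part (c) shows that the transition at $\ell=1/2$ does not rely on this, since its exponent exceeds $(d+1)/(d+2)$ for every $\ell>1/2$.

Finally, noise is not enough without a supply of fresh arms.

**Theorem 4.** *Let $\ell>1/2$ and $|A|=2$. For every principal there is an instance with equiprobable rewards $\mu(a)\pm\frac14$, means within $\frac1{32}$ of $\frac12$, and one drift function shared by both arms and all rounds, such that*
$$\mathbb E[\mathcal R_T]=\begin{cases}\Omega(T^{2\ell-1})&\text{if }\ell<1,\\ \Omega(T/\log^2T)&\text{if }\ell=1,\\ \Omega(T)&\text{if }\ell>1.\end{cases}$$

For $\ell\le5/4$ these instances satisfy Assumption 2 with $\eta=1/10$ and $q=1/4$. Under identical assumptions on noise and drift, two arms are therefore polynomially harder than $[0,1]^d$ whenever $\frac{2d+3}{2d+4}<\ell\le\frac54$. At $\ell=5/4$, the unit interval admits regret $\tilde O(T^{2/3})$, while two arms force linear regret.

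## VI. Conclusion

Once payments can lower ratings, the drift constant governs the exponent of the regret, with transitions at $\ell=1/2$ and $\ell=1$. Reward noise and a continuum of arms together remove this loss, although neither does so alone. We do not claim that the exponents in Theorem 3(c) and Theorem 4 are tight for $\ell<1$. Determining them remains open, as do the true dependence on $\eta$ in Theorem 2 and adaptation to an unknown $\ell$.

## Appendix I. Background and Notation

### A. Summary of Notation

Define
$$w_1=1,\qquad w_{n+1}=\Big(1+\frac\ell n\Big)w_n,\qquad H_n=\sum_{i=1}^n\frac1{w_i},\qquad V=\sum_{i=1}^\infty\frac1{w_i^2}.$$
Then $w_n=\frac{\Gamma(n+\ell)}{\Gamma(n)\Gamma(1+\ell)}=\Theta(n^\ell)$, so $V<\infty$ exactly when $\ell>1/2$. The sum $H_n$ is $O(n^{1-\ell})$ for $\ell<1$, is $O(1+\log n)$ for $\ell=1$, and is bounded for $\ell>1$. Since $w_n$ is non-decreasing, $H_n\ge n/w_n$.

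### B. Technical Lemmas

**Lemma 1 (trap).** *Let $\ell>1/2$ and $x\ge3/8$. Suppose the top score is at least $x$ at each of the first $n$ pulls of an arm. Suppose also that the payment $\kappa^{(i)}$ and report $r^{(i)}$ of its $i$-th pull satisfy*
$$r^{(i)}\le x+z_i-\ell\kappa^{(i)}\quad(i\le n),\qquad\text{where}\quad\sum_{i=1}^n\frac{z_i}{w_i}\le\frac1{16}.$$
*Then its score after $n$ pulls is at most $x-\frac{w_n}{8n}\le x-\frac1{8H_n}$.*

*Proof.* Put $D_i=\sum_{j\le i}(x-r^{(j)})$, so that the score after $i$ pulls is $x-D_i/i$. Then $\kappa^{(1)}\ge x$ and $\kappa^{(i+1)}\ge D_i/i$. Hence
$$D_1\ge\ell x-z_1,\qquad D_{i+1}\ge(1+\ell/i)D_i-z_{i+1}.$$
Dividing by $w_{i+1}$ and summing gives
$$\frac{D_n}{w_n}\ge\ell x-\sum_{i\le n}\frac{z_i}{w_i}\ge\frac3{16}-\frac1{16}=\frac18.\qquad∎$$

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $1/2$, and let $0<\epsilon\le1/2$. With probability at least $\epsilon$, all running averages are at least $1/2-\epsilon$.*

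*Proof.* The running averages of $1-X_i$ form a nonnegative reversed martingale. By Doob's maximal inequality, they ever exceed $1/2+\epsilon$ with probability at most $1/(1+2\epsilon)\le1-\epsilon$. ∎

## Appendix II. Proofs

### A. Analysis of Theorem 1

**Step 1: Scores are bounded.** Let $h=1/(1-\ell)$. We show by induction that all scores lie in $[-\ell h^2,h]$. This implies $\kappa_t\le h+\ell h^2=h^2$ on every path.

If the pulled arm has $n$ reports and score $y$, its new score lies between
$$\frac{ny-\ell(h-y)}{n+1}\qquad\text{and}\qquad\frac{ny+1+\ell(h-y)}{n+1}.$$
The first expression is non-decreasing in $y$ and equals $-\ell h^2$ at $y=-\ell h^2$. The second equals $h$ when $n=0$, since then $y=0$. For $n\ge1$ it is increasing in $y$ and is at most $h$ at $y=h$. This completes the induction.

**Step 2: The radius is valid.** Define the clean event by requiring that, for all $a\in A_0$ and $n\le T$, the average of the first $n$ true rewards of $a$ is within $\sqrt{2\log T/n}$ of $\mu(a)$. By Hoeffding's inequality, it fails with probability at most $2K/T^3$. By Step 1, its complement contributes $O(1)$ to both expectations.

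On the clean event we prove by induction on $t$ that
$$|\hat\mu_t(a)-\mu(a)|\le b(N_t(a))\ \text{ for all played }a,\qquad\kappa_t\le b(N_t(a_t)).\tag{2}$$
By the payment bound in earlier rounds, an arm with $n$ reports has absolute total drift at most $\ell\sum_{i<n}b(i)$. Together with (1), this gives the first claim.

If $a_t$ is unplayed, then $\kappa_t=M_t\le h=b(0)$. Otherwise, the selection rule makes $\hat\mu_t(a_t)+b(N_t(a_t))$ at least every score in $A_0$. By the first claim it is also at least $\mu(a_t)\ge0$, and all arms outside $A_0$ have score $0$. So it is at least $M_t$, which is the second claim.

By (2) and the selection rule,
$$\mu^*-\mu(a_t)\le L\psi+2b(N_t(a_t)).$$
This also holds for first pulls, because $b(0)\ge1$.

**Step 3: Summing the radii.** Let $B_n=\sum_{i<n}b(i)$. By (1),
$$B_{n+1}=(1+\ell/n)B_n+\sqrt{2\log T/n}.$$
Put $\beta=\max\{1/2,\ell\}=1-1/p$. For $i<n$ we have $w_n/w_{i+1}=O((n/i)^\beta)$, and $\beta+1/2\ge1$. Therefore, for $n\le T$,
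$$B_n=w_nb(0)+\sum_{i=1}^{n-1}\frac{w_n}{w_{i+1}}\sqrt{\frac{2\log T}{i}}=O\big(n^\beta\log^{3/2}T\big).$$
Summing over the $K$ arms and using concavity gives
$$\mathbb E[\mathcal R_T]+\mathbb E[\mathcal C_T]\le TL\psi+O\big(K^{1-\beta}T^\beta\log^{3/2}T\big).\tag{3}$$
The choice of $k$ proves the theorem. ∎

The same proof, with $K=2$ and no discretization error, gives the two-arm upper bounds in Table I.

### B. Analysis of Theorem 2

We may assume that $T$ is large enough that $L\psi\le\delta$. Unplayed arms always exist, so $M_t\ge0$. Hence every launch starts with $0\le M_t\le u\le1$.

**Lemma 3 (one launch).** *A launch costs at most $\Pi=(1+\bar\ell)^W$ in compensation. If its arm satisfies $\mu(a)\ge\max\{u-2\delta,\ \mu^*-\eta\}$, it succeeds with conditional probability at least $q^W$.*

*Proof.* Let $y_n$ be the arm's score after $n$ pulls, with $y_0=0$. All other scores stay at most $u$ during the launch. So the next payment is at most $e_n=(u-y_n)_+$, and the next report is at least $-\bar\ell e_n$. It follows that
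$$e_{n+1}\le\frac{ne_n+1+\bar\ell e_n}{n+1}\le\bar\ell e_n+1.$$
Thus $e_n\le(1+\bar\ell)^n$, and $\sum_{n<W}e_n\le\Pi$.

For the second claim, with probability at least $q^W$ all $W$ rewards are at least $\bar\ell\mu(a)+\eta\ge\bar\ell u+\eta/2$. On this event we have, by induction, $y_n\ge0$, and the next report is at least
$$\bar\ell u+\frac\eta2-\bar\ell e_n=\bar\ell\min\{u,y_n\}+\frac\eta2\ge\min\{u,y_n\}+\frac\eta2.$$
While $y_n<u$, this gives $y_{n+1}\ge y_n+\eta/(2(n+1))$. Since $u\le1$, the score reaches $u$ within $\lceil e^{2/\eta}\rceil$ pulls. At least $2/\eta$ pulls then remain, and each reports at least $u+\eta/2$. Hence $W(y_W-u)\ge1$. ∎

**Lemma 4 (number of launches).** *Let $n_Q$ be the total number of free pulls in $Q$. On every sample path, the number of launches in $Q$ is at most*
$$m\big(\sqrt{2n_Q\log T}+L\psi n_Q+1/\delta+1\big).$$

*Proof.* Consider the moment when the last launch in $Q$ begins, and let $u=U(Q)\ge0$ be its level. Indices never increase, so all earlier levels were at least $u$. Every earlier free pull therefore went to an arm with score above $u$. In particular, that arm had been launched.

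Define the *surplus* of an arm as the sum of $r-u$ over its reports. At this moment every surplus is at most $0$, because $M_t\le u$. For an arm $a\in Q$ launched earlier, let $S(a)$ be its surplus just after its launch. All its later pulls were free, so
$$\sum_{\text{free pulls of }a}(u-r)\ge S(a).$$

If the launch succeeded, then $S(a)\ge1$, so the left side is at least $1$. In every case the left side is nonnegative. Indeed, either the sum is empty, or the arm's score exceeded $u$ at its first free pull, which means $S(a)>0$.

Let $n$ and $\bar r$ be the number and average report of the free pulls in $Q$ so far. If $n=0$, there has been no success. Otherwise, summing over arms and using line 2 of the algorithm, the number of successes is at most
$$n(u-\bar r)=n\big(U(Q)-\bar r\big)\le\sqrt{2n\log T}+L\psi n.$$

Each batch completed so far either contains a success or increased $F(Q)$. Since $0\le U(Q)\le1-\delta F(Q)$, at most $1/\delta$ batches are of the second kind. Adding the current batch proves the lemma. ∎

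**Step 1: Compensation.** By Lemma 4 and the Cauchy–Schwarz inequality, the total number of launches is at most
$$Z=m\big(\sqrt{2KT\log T}+TL\psi+K(1+1/\delta)\big).\tag{4}$$
Only launches are paid for, so $\mathcal C_T\le\Pi Z$ on every path.

**Step 2: The level stays optimistic.** Let $Q^*$ be a cell containing an optimal arm. Every arm in $Q^*$ has mean at least $\mu^*-L\psi\ge\mu^*-\delta$. We bound the probability that either update takes $U(Q^*)$ below $\mu^*$.

Free pulls report true rewards. By the Azuma–Hoeffding inequality and a union bound over $n\le T$, line 2 does so with probability at most $T^{-3}$.

For line 3 to do so, an entire batch in $Q^*$ must fail while $1-\delta F(Q^*)<\mu^*+\delta$. Each launch in such a batch has $u<\mu^*+\delta\le\mu(a)+2\delta$. By Lemma 3, the batch fails with probability at most $(1-q^W)^m\le T^{-2}$. There are at most $T$ batches.

Hence, with probability at least $1-2/T$, the level is at least $\mu^*$ throughout.

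**Step 3: Regret.** On this event, every pulled arm has been launched. An arm with no free pull contributes at most $W$ to $\mathcal R_T$.

Consider an arm with a free pull. Just before its last pull, its score exceeded $\mu^*$, so its earlier reports satisfy $\sum(\mu^*-r)\le0$. Its absolute total drift is at most $\ell\Pi$, and its last pull adds at most $1$. So it contributes at most $\ell\Pi+1$.

Therefore
$$\mathbb E[\mathcal R_T]\le(W+\ell\Pi+1)Z+2.$$
The choice of $k$ gives $Z=O(T^{(d+1)/(d+2)}\log^{3/2}T)$. ∎

### C. Analysis of Corollary 1

Fix a context cell $Y$ that is visited $T_Y$ times. Put $\mu_Y(a)=\inf_{x\in Y}\nu(a,x)$, which is $L$-Lipschitz. In this cell, every reward of arm $a$ has conditional mean in $[\mu_Y(a),\mu_Y(a)+L\psi]$.

We repeat the two proofs with $\mu_Y$ in place of $\mu$, using the Azuma–Hoeffding inequality for concentration. The lower deviation bounds and Assumption 2 hold unchanged. The upper deviation bound gains an additive $L\psi$, and it is used only for the regret of Algorithm 1. The benchmark exceeds $\max_a\mu_Y(a)$ by at most $L\psi$ per round.

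So (3) and (4) hold in this cell with $K=k^{d_a}$ and with $T_Y$ in place of $T$ outside the logarithms, at an extra regret of $O(L\psi T_Y)$. Summing over the $k^{d_x}$ context cells and using concavity gives the same bounds with $K=k^{d_a+d_x}$. ∎

### D. Analysis of Theorem 3

Put $\epsilon=L/(2k)$. For a cell $Q$ with center $c_Q$, let
$$f_Q(a)=\big(\epsilon-L\|a-c_Q\|_\infty\big)_+.$$
The *flat* instance has $f=0$, and instance $Q$ has $f=f_Q$. In both cases $\mu=1/2+f$. On instance $Q$, each pull outside $Q$ adds $\epsilon$ to the pseudo-regret. We always choose $k$ so that $K\ge8$ and $\epsilon\le1/16$.

In parts (a) and (b), the reward is $\mu(a)+\xi$ with equiprobable $\xi=\pm s$, where $s=0$ in part (a). The drift on arm $a$ is
$$\gamma(\kappa)=-\big(\ell\kappa-\epsilon+f(a)\big)_+.\tag{5}$$
This satisfies Assumption 1, because $f\le\epsilon$. The report obeys
$$r\le\tfrac12+\epsilon+\xi-\ell\kappa,\qquad\text{with equality if }\ell\kappa\ge\epsilon.\tag{6}$$
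Call a pull *masked* if $\ell\kappa\ge\epsilon$. The report of a masked pull does not depend on $f$.

We couple all instances by using the same noise and the same randomness for the principal. If all pulls in $Q$ are masked in the flat run, then the run on instance $Q$ is identical to it.

**Part (a).** Let $n_0=\lfloor4T/K\rfloor$. Take $k=\lceil CT^{1/(d+p)}\rceil$ if $\ell<1$, and $k=\lceil C\log T\rceil$ if $\ell=1$. For a large constant $C$ we have $\epsilon H_{n_0}\le1/16$. When $\ell<1$, this follows from
$$\epsilon H_{n_0}=O\big((T/k^{d+p})^{1/p}\big).$$

In the flat run, the first round is unpaid and reports $1/2$, and no report exceeds $1/2$. So $a_1$ remains greedy, with score $1/2$.

Apply Lemma 1 to any other arm, with $x=1/2$ and $z_i=\epsilon$. Its first pull costs $1/2$, and each further pull up to the $n_0$-th costs at least $1/(8H_{n_0})\ge2\epsilon$. Its first $n_0$ pulls are therefore masked.

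Fewer than $K/4$ cells receive more than $n_0$ pulls, and one cell contains $a_1$. For every other cell $Q$, the run on instance $Q$ equals the flat run and has pseudo-regret at least $\epsilon(T-n_0)\ge\epsilon T/2$. These cells make up at least half of all cells. Averaging over $Q$ gives an instance with $\mathbb E[\mathcal R_T]\ge\epsilon T/4$, which is the claimed bound.

**Part (b).** Since $\ell>1+2s$, every sufficiently large constant $k$ satisfies
$$\tfrac12+\epsilon+s\le\ell\big(\tfrac12-\epsilon\big).$$
By Lemma 2, with probability at least $\epsilon$ the running averages of the true rewards of $a_1$ in the flat run never fall below $1/2-\epsilon$.

On this event, we claim that $a_1$ always has score at least $1/2-\epsilon$ after the first round, and that every other arm has score at most $0$. Inductively, $a_1$ is greedy, so its reports are undrifted. Any other pull costs at least $1/2-\epsilon$. It is therefore masked, and by (6) it reports at most $0$. This proves the claim.

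So the flat run equals the run on instance $Q$ for every $Q$ not containing $a_1$. At most one cell receives more than $T/2$ pulls. Averaging over $Q$ gives an instance with $\mathbb E[\mathcal R_T]\ge\epsilon^2T/4$.

**Part (c).** Now the drift is $-\ell\kappa$ on every arm. Take an even $k=\Theta(T^{1/(d+1+2\ell)})$, and set
$$s^2=\frac1{1536\,V\log T},\qquad n_0=\Big\lfloor\frac{s^2}{32\epsilon^2}\Big\rfloor.$$
For large $T$ we have $\epsilon\le s/2$ and $1\le n_0\le T/2$.

Split the cells into two equal groups. The union $J$ of one group contains $a_1$ with probability at least $1/2$. On $J$, let the reward be exactly $1/2$. Elsewhere, let it take the two values $1/2\pm s$ with mean $1/2+f(a)$. We use the flat instance, with law $\mathbb P_0$, and the instances $Q$ outside $J$, with laws $\mathbb P_Q$.

Let $E_Q$ be the event that $a_1\in J$ and that $Q$ receives fewer than $n_0$ pulls.

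*Case 1: $\mathbb P_0(E_Q)\ge1/4$ for some $Q$ outside $J$.* Stop the history at the $n_0$-th pull in $Q$, or at $T$ if that comes first. The stopped history determines $E_Q$. Only pulls in $Q$ contribute to the Kullback–Leibler divergence between its two laws. Each contributes at most
$$-\tfrac12\log(1-\epsilon^2/s^2)\le\epsilon^2/s^2,$$
so the total is at most $1/32$. Pinsker's inequality gives $\mathbb P_Q(E_Q)\ge1/8$. Hence instance $Q$ has $\mathbb E[\mathcal R_T]\ge\epsilon T/16$.

*Case 2: $\mathbb P_0(E_Q)<1/4$ for every $Q$ outside $J$.* In the flat run, assign independent noise sequences $(\xi_i)$ to the arms outside $J$, in order of first use. For each sequence and each $n$, Hoeffding's inequality gives
$$\mathbb P_0\Big[\sum_{i\le n}\frac{\xi_i}{w_i}>\frac1{16}\Big]\le\exp\Big(-\frac1{512s^2V}\Big)=T^{-3}.$$
So with probability at least $1-1/T$, none of these at most $T^2$ events occurs.

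Suppose that none occurs and that $a_1\in J$. Apply Lemma 1 with $x=1/2$ and $z_i=\xi_i$, taking $z_i=0$ on $J$. By induction over rounds, $a_1$ keeps the top score $1/2$, and any other arm with $n\ge1$ reports trails it by at least $w_n/(8n)$.

Since $\ell\le1$, the ratio $w_n/n$ is non-increasing. Each of the first $n_0$ pulls in a cell outside $J$ therefore costs at least $w_{n_0}/(8n_0)$. For each such cell, the probability that our suppositions hold and that the cell receives at least $n_0$ pulls is at least $1/4-1/T$. Thus on the flat instance
$$\mathbb E[\mathcal C_T]\ge\frac K2\Big(\frac14-\frac1T\Big)\frac{w_{n_0}}8=\Omega\Big(\frac{k^{d+2\ell}}{\log^\ell T}\Big).$$

In both cases the bound is $\tilde\Omega(T^{1-1/(d+1+2\ell)})$. ∎

### E. Analysis of Theorem 4

Label the arms so that $a_1=1$ with probability at least $1/2$. Put $\epsilon=1/(32H_T)$ and $x=1/2-\epsilon$. For $f\in\{-\epsilon,+\epsilon\}$, define an instance by
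$$\mu(1)=\tfrac12,\qquad\mu(2)=\tfrac12+f,\qquad\gamma(\kappa)=-(\ell\kappa-\epsilon+f)_+.$$
Couple the two instances by using the same noise and the same randomness for the principal.

Let $\xi_i=\pm1/4$ be the noise in the $i$-th reward of arm 2. Its $i$-th report is at most $x+2\epsilon+\xi_i-\ell\kappa$. If $\ell\kappa\ge2\epsilon$, equality holds in both instances.

**Step 1: A good event.** Consider the following three independent events.

1. The first pull is arm 1. This has probability at least $1/2$.
2. All running averages of the true rewards of arm 1 are at least $x$. By Lemma 2, this has probability at least $\epsilon$.
3. For all $n$, we have $\sum_{i\le n}\xi_i/w_i\le0$.

The third event has probability at least a constant $c_\ell>0$. To see this, use $V<\infty$ to choose $j\ge1$ with $\sum_{i>j}w_i^{-2}\le1/2$. With probability $2^{-j}$ the first $j$ noise terms are negative, and their weighted sum is then at most $-1/4$. By Kolmogorov's inequality, the partial sums of the remaining terms ever exceed $1/4$ with probability at most $1/2$. So $c_\ell=2^{-j-1}$ works.

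**Step 2: The runs coincide.** Suppose all three events occur. With $z_i=2\epsilon+\xi_i$, every $n\le T$ satisfies
$$\sum_{i\le n}\frac{z_i}{w_i}\le2\epsilon H_T=\frac1{16}.$$
By Lemma 1 and induction over rounds, the following holds in both instances after the first round. Arm 1 is greedy and unpaid, with score at least $x$. Arm 2 has score at most $x-1/(8H_T)=x-4\epsilon$.

Every pull of arm 2 therefore has $\ell\kappa\ge2\epsilon$, so the two runs are identical. Each round costs $\epsilon$ in exactly one of the instances, so their pseudo-regrets sum to $\epsilon T$. One of them therefore satisfies
$$\mathbb E[\mathcal R_T]\ge\frac{c_\ell\,\epsilon^2T}{4}=\Omega\Big(\frac T{H_T^2}\Big).$$
The three bounds on $H_T$ give the three cases of the theorem. ∎
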